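# Soundness by Imitation in Imperfect Information Games with Alternating Seats

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm is sound if, over repeated play, it earns nearly the value of the game against every opponent. The standard ways to obtain this guarantee are to follow an equilibrium or to minimize regret, and both can be intractable. We study efficient sound play in two-player zero-sum games when the players alternate seats and the opponent's strategy can be queried after each round.

Suppose payoffs lie in $[-1,1]$ and each player makes at most $d$ choices among at most $A$ actions. Replaying the opponent's strategy from $j$ rounds ago, with probability proportional to $1/j$, loses at most $(\pi/2+o(1))A^d/\ln k$ per match over $k$ rounds. The algorithm uses neither rules nor payoffs, and the bound does not depend on the number of states. Assuming chosen-ciphertext-secure public-key encryption, no polynomial-time algorithm improves the order $1/\ln k$, even if it knows the rules and $A=2$, $d=1$. For fixed $A$ and $d$, loss $\epsilon$ thus takes $\exp(\Theta(1/\epsilon))$ rounds. If all observations and past actions are public, polynomially many rounds suffice.

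A variant that only counts the opponent's moves in disclosed match records is sound in the limit in every finite perfect-recall game, at a size-dependent rate. Finally, in every family of symmetric games closed under mixing and relabeling, some replay rule is minimax optimal among algorithms whose number of payoff queries is independent of the size of the game.

## 1 Introduction

Worst-case guarantees for game-playing programs have usually come from solving the game, either in advance or one subgame at a time. DeepStack and Libratus brought this approach to large poker games (Moravčík et al. 2017; Brown and Sandholm 2018). Imitation has a much weaker reputation, since simple copying rules already fail in Rock-Paper-Scissors (Duersch, Oechssler, and Schipper 2012).

Šustr et al. (2020) separated the guarantee from the means of obtaining it. They call an algorithm $(k,\epsilon)$-sound if, from match $k$ on, its average reward is as secure as that of an $\epsilon$-equilibrium. They give two routes to soundness: consistency with an equilibrium, and low regret. They also suggest looking for algorithms that accept early losses and need less of the players' ranges. Both routes can be computationally out of reach. This leaves a basic question: *how sound can an efficient algorithm be in a game that it cannot solve?*

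We answer it when the players alternate seats and the opponent's past strategies are disclosed as black boxes. Disclosure is an addition to the model of Šustr et al. It describes, for example, a league whose past entries remain available. In a symmetric game with one simultaneous move, it only means seeing the opponent's action.

We first show that two obvious ways of copying the opponent fail. We then introduce `HarmonicReplay`, which gives equal weight to all time scales of the past. Its loss is $O(1/\ln k)$ in all games of bounded depth and number of actions, however many chance outcomes and private states they have (Theorem 5). It needs no search, ranges or rewards. If only match records are disclosed, a counting variant is still sound in the limit (Theorem 6). Under a standard cryptographic assumption, neither equilibrium play nor low regret can be achieved efficiently in these games (Theorem 9).

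We then ask whether computation can improve on the logarithmic rate. The answer depends on private information. For fixed $A\ge2$ and $d\ge1$, with alternating seats and disclosed strategies, an efficient algorithm needs the following number of rounds to reach loss $\epsilon$.

| Games | Rounds | Source |
|---|---|---|
| Public observations and past actions | $\mathrm{poly}(1/\epsilon)$ | Theorem 10 |
| Private observations allowed | $\exp(\Theta(1/\epsilon))$ | Theorems 5 and 11 |

Only the lower bound uses the cryptographic assumption. It covers algorithms that read the rules and combine the opponent's past strategies in arbitrary ways.

Finally, for families of symmetric games closed under mixing and relabeling, we determine the exact minimax loss of algorithms with a size-independent number of payoff queries (Theorem 13). This result is unconditional, and it shows that the constant $\pi/2$ in the general form of Theorem 5 is optimal.

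## 2 Background

We consider finite two-player zero-sum games with perfect recall, such as factored-observation stochastic games (Kovařík et al. 2022). The two roles are called **seats**. A terminal history $z$ pays $u(z)\in[-1,1]$ to seat 1 and $-u(z)$ to seat 2.

A **decision state** is an information state with at least two legal actions. In an **$(A,d)$-game**, each seat has at most $A$ actions in any state and meets at most $d$ decision states per match. Chance outcomes and observations are unrestricted.

We identify strategies $x$ of seat 1 and $y$ of seat 2 with their contributions to reach probabilities. With $\pi_c$ the contribution of chance,
$$u(x,y)=\sum_z \pi_c(z)\,x(z)\,y(z)\,u(z).$$
Drawing a strategy at the start of a match corresponds to averaging these vectors. By Kuhn's theorem, every such average is also a behavioral strategy.

We use **Hilbert's inequality** (Hardy, Littlewood, and Pólya 1952): every finite matrix with entries $1/(t-s)$ off the diagonal and zero on it has operator norm at most $\pi$. Hence, for vectors in a Hilbert space,
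$$\Big|\sum_{s\ne t}\frac{\langle\varphi_t,\psi_s\rangle}{t-s}\Big|\le \pi\Big(\sum_t\|\varphi_t\|^2\Big)^{1/2}\Big(\sum_s\|\psi_s\|^2\Big)^{1/2}. \tag{1}$$

An **efficient** algorithm receives a simulator, which is a circuit that plays out a match from its start. In round $t$ it runs in randomized time polynomial in $t$, $1/\epsilon$ and the size of the simulator. Two of our hardness results use the following assumption.

**Assumption E.** There is a public-key encryption scheme secure against adaptive chosen-ciphertext attacks. That is, a polynomial-time adversary cannot distinguish encryptions of two chosen messages of equal length, except with advantage negligible in the security parameter $\lambda$, even if it may have any other ciphertext decrypted.

Assumption E follows from the decisional Diffie–Hellman assumption (Cramer and Shoup 1998). It implies that pseudorandom functions exist (Goldreich, Goldwasser, and Micali 1986; Håstad et al. 1999).

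## 3 Replay Algorithms

### 3.1 Naive Replay

In Rock-Paper-Scissors, copying the opponent's last action loses every match after the first to an opponent who cycles.

Copying a uniformly random past action also fails. Let the opponent play phases of lengths $1,10,100,\dots$, each with the action that beats the preceding phase. When a phase starts after $n$ matches, the preceding phase makes up at least $0.9n$ of them. After $i$ further matches, the copier's expected loss is at least $0.8n/(n+i)$. Its average loss at time $2n$ is therefore at least $0.2-o(1)$.

Each rule has a characteristic time scale, and the opponent cycles at that scale.

### 3.2 Online Settings

A **round** consists of two matches, with the algorithm taking each seat once. A **plan** is a pair of strategies, one per seat. The reward per match of one plan against another is
$$g\big((x,y),(x',y')\big)=\tfrac12\big(u(x,y')-u(x',y)\big).$$
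Thus $g(b,b')=-g(b',b)$, and a round has value zero.

The opponent chooses its strategy for each match as an arbitrary function of everything that happened before. Only the algorithm's fresh random choices are hidden from it. We write $b_t$ for the opponent's plan in round $t$. If the algorithm fixes a mixture $\mu_t$ of plans before the round and samples from it independently for each match, its expected loss per match is $\mathbb E\,g(b_t,\mu_t)$.

Unless stated otherwise, we assume **disclosure**: after round $t$, the algorithm can query the action probabilities of $b_t$ at any information state.

Our notation also covers a **symmetric game** with one simultaneous move, given by any function $g$ with $g(b,b')=-g(b',b)$. There a round is a single match, and $b_t$ is the opponent's observed action.

**Definition 1.** An algorithm is **$(k,\epsilon)$-sound** if, for every $k'\ge k$ and every opponent, its expected average reward over $k'$ rounds is at least $-\epsilon$.

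This is the worst-case guarantee of Šustr et al., as measured by their response game, applied to rounds. Longer proofs are in the Appendix.

### 3.3 Harmonic Replay

Let $H_t=\sum_{j=1}^t1/j$, and let $b_0$ be any default plan. In each match of round $t$, `HarmonicReplay` does the following:

- Draw $j\in\{1,\dots,t\}$ with probability $1/(jH_t)$.
- Follow $b_{t-j}$ for the whole match.

Each move costs one query, at the current information state. The analysis uses the factorization norm of $g$, usually denoted $\gamma_2$.

**Definition 2.** The **width** $\gamma$ of $g$ is the infimum of $\sup_b\|\varphi(b)\|\cdot\sup_b\|\psi(b)\|$ over all representations $g(b,b')=\langle\varphi(b),\psi(b')\rangle$ in a Hilbert space.

**Lemma 3.** A round of an $(A,d)$-game has width at most $A^d$.

*Proof.* The uniform strategy of seat 2 has $y(z)\ge A^{-d}$ for all $z$. Since terminal probabilities sum to one, every $x$ satisfies
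$$\sum_z\pi_c(z)x(z)^2\le\sum_z\pi_c(z)x(z)\le A^d.$$
The same holds for every $y$. In $L^2(\pi_c)\oplus L^2(\pi_c)$, take $\varphi(x,y)=(x,y)/\sqrt2$ and $\psi(x',y')=(uy',-ux')/\sqrt2$. ∎

**Lemma 4.** For any plans $b_0,\dots,b_n$, the sum
$$S_n=\sum_{0\le s<t\le n}\frac{g(b_t,b_s)}{t-s}$$
satisfies $|S_n|\le\frac\pi2\gamma\,(n+1)$.

*Proof.* Exchanging $s$ and $t$ changes the sign of both numerator and denominator. So $S_n$ is half the sum over all $s\neq t$. Apply (1). ∎

Define
$$\rho_k=\frac1k\Big(1+\sum_{t=1}^k\frac1{H_t}\Big).$$
This sequence decreases, and $\rho_k=(1+o(1))/\ln k$.

**Theorem 5.** With disclosure, the expected average reward of `HarmonicReplay` over $k$ rounds has absolute value at most $\frac\pi2\gamma\rho_k$ against every opponent. In particular, it is $(k,\frac\pi2A^d\rho_k)$-sound in every $(A,d)$-game with alternating seats.

*Proof.* We have $g(b_t,\mu_t)=(S_t-S_{t-1})/H_t$ and $S_0=0$. Summation by parts gives
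$$\sum_{t=1}^k g(b_t,\mu_t)=\frac{S_k}{H_k}+\sum_{t=1}^{k-1}S_t\Big(\frac1{H_t}-\frac1{H_{t+1}}\Big). \tag{2}$$
All coefficients on the right are nonnegative, and replacing each $S_t$ by $t+1$ yields $k\rho_k$. Lemma 4 holds for every realized sequence of plans, so we can apply it and then take expectations. ∎

The bound is two-sided: the algorithm secures the value but does not exploit weak opponents. It copies their mistakes, so it need not be even locally consistent with an equilibrium.

### 3.4 Replay from Match Records

Suppose now that strategies are not disclosed. After each match, the algorithm sees only a **record** of the information states that the opponent visited and the actions it took there.

`RecordReplay` divides time into blocks, where block $\tau$ has $\tau$ rounds.

- After block $\tau$, it forms a plan $\hat b_\tau$ from the opponent's action frequencies in that block. Unvisited states get the uniform distribution, and $\hat b_0$ is uniform everywhere.
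- In each match of block $\tau$, it follows $\hat b_{\tau-j}$ with probability $1/(jH_\tau)$.

This algorithm has no parameters and never looks at a reward.

**Theorem 6.** Consider an $(A,d)$-game with alternating seats and disclosed records, in which each seat has at most $N$ pairs of a decision state and an action. For every $n\ge1$, `RecordReplay` is $(k,\epsilon)$-sound with
$$k=\frac{n(n+1)}2,\qquad \epsilon=\frac{2\pi A^d}{H_n}+4\sqrt{\frac{Nd}{n}}+\frac2n .$$

No exploration is needed. The copy $\hat b_\tau$ must be accurate only against the mixture that the algorithm used while collecting block $\tau$. Its behavior elsewhere can be arbitrary, because Lemma 4 holds for every sequence of plans.

## 4 Relating Soundness, Nash Equilibria and Regret

Theorem 5 applies in games where both usual routes to soundness are closed. To give an example that needs only observed actions, we use a known bound on the width of comparison (Mathias 1993). The Appendix includes a proof.

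**Lemma 7.** Let $\Gamma_n=\frac2\pi(\ln n+2)$. There are vectors $p_1,\dots,p_n,q_1,\dots,q_n$, all of squared norm $\Gamma_n$, with $\langle p_s,q_t\rangle=\operatorname{sgn}(t-s)$.

In a **duel** (Immorlica et al. 2011), both players submit a solution to the same problem, chance draws a scenario $\omega$, and the higher score wins:
$$g(b,b')=\mathbb E_\omega\operatorname{sgn}\big(c(b,\omega)-c(b',\omega)\big).$$
If the score $c$ takes at most $m$ values, applying Lemma 7 in each scenario bounds the width by $\Gamma_m$.

**Corollary 8.** In every duel with $m$ score levels and observed submissions, `HarmonicReplay` is $(k,(\ln m+2)\rho_k)$-sound. Thus $m^{O(1/\epsilon)}$ rounds suffice for $m\ge2$, whatever the number of solutions and scenarios.

**Theorem 9.**

(a) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm guarantees first-round loss at most $1/2$ in all duels with two score levels. Nor does any guarantee expected average regret at most $1/2$ after polynomially many rounds.

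(b) Under Assumption E, the same two statements hold for $(2,1)$-games with public observations, with any constant below $1/2$ in place of $1/2$.

*Proof.* (a) Let the solutions be assignments to a Boolean formula, with score one for a satisfying assignment and zero otherwise. Suppose the formula is satisfiable. First-round loss at most $1/2$ requires submitting a satisfying assignment with probability at least $1/2$. For regret, simulate an opponent who always submits the all-zero assignment, which we may assume is not satisfying. Average regret at most $1/2$ again produces a satisfying assignment with probability at least $1/2$.

(b) Chance draws a uniform sign $\xi$ and announces its encryption under a public key that is part of the rules. The seats choose signs $a_1,a_2$, and $u=\xi(a_1-a_2)/2$. For a random key, an efficient algorithm has negligible correlation with $\xi$ as long as no disclosed strategy uses the secret key. It therefore loses $1/2-o(1)$ in the first round to an opponent who decrypts. Against a uniform opponent it earns $o(1)$, while decrypting would earn $1/2$. ∎

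A strongly globally consistent algorithm has its guarantee from the first round on. Theorem 9 therefore rules out efficient algorithms of that kind with small $\epsilon$.

## 5 Relating Soundness and Private Information

An algorithm with a simulator can do more than replay. It can test where each disclosed strategy is good and assemble a new strategy from the pieces.

### 5.1 Public Games

A game is **public** if both seats receive the same observations and these include all past actions. Perfect information games and simultaneous-move games are examples.

**Theorem 10.** Fix $A$ and $d$. With alternating seats and disclosure, there is an efficient algorithm that, given $\epsilon\in(0,1)$, is $(k,\epsilon)$-sound in every public $(A,d)$-game with $k=O(\epsilon^{-4d-1})$. The constant depends only on $A$ and $d$.

The algorithm keeps an estimate of the action values at each depth. Any plan that beats it exposes an error in one of these estimates. Correcting that error leaves the values at greater depths unchanged, so the number of corrections is bounded.

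### 5.2 Private Observations

One private observation per seat destroys this guarantee.

**Theorem 11.** Under Assumption E there is a constant $c$ with the following property. For every polynomial $k=k(\lambda)$, possibly constant, and all large $\lambda$, there is a distribution over $(2,1)$-games with simulators of size at most $\lambda^c$, each paired with an opponent, on which every algorithm running in time polynomial in $\lambda$ has expected average loss at least
$$\frac1{6(\ln k+2)}-\mathrm{negl}(\lambda)$$
over $k$ rounds. This holds with alternating seats, disclosed strategies, and complete histories revealed after each match.

An efficient algorithm that is $(k,\epsilon)$-sound in all $(2,1)$-games must therefore have
$$k\ge e^{1/(6\epsilon)-2}.$$
Taking $\epsilon=1/\lambda$ also excludes every bound on $k$ that is polynomial in $1/\epsilon$ and the size of the simulator.

In the proof, the opponent uses a new feature of its private observation in each round. Against that feature, all strategies built from the earlier features have the same negative expected reward. Combining past strategies is thus no better than replaying one.

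## 6 Optimality of Replay

We now consider symmetric games accessed through payoff queries. No computational assumption is needed.

**Definition 12.** A nonempty family $\mathcal C$ of symmetric games with payoffs in $[-1,1]$ is **closed** if it has two properties.

- *Relabeling:* if $g\in\mathcal C$ and $f$ maps a finite set into the strategies of $g$, then $g(f(\cdot),f(\cdot))\in\mathcal C$.
- *Mixing:* convex combinations of members with the same finite strategy set are members.

Let $\mathcal C_k$ consist of the members with strategy set $\{0,\dots,k\}$, and put
$$v_{\mathcal C}(k)=\sup_{U\in\mathcal C_k}\ \frac1k\sum_{t=1}^k\min_{s<t}U(t,s).$$

This quantity is the largest average margin by which each strategy in a sequence can beat all earlier ones. It lies in $[0,1]$. Games of width at most one form a closed family, and so do duels with $m$ score levels.

**Theorem 13.** Let $\mathcal C$ be closed, and let the opponent's strategy be observed after each round.

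(a) For every $k$, there are replay probabilities depending only on $\mathcal C$ and $k$ whose expected average loss over $k$ rounds is at most $v_{\mathcal C}(k)$ in every game of $\mathcal C$.

(b) For all $k$, $Q$ and $\eta>0$, every algorithm that makes at most $Q$ payoff queries has expected average loss at least $v_{\mathcal C}(k)-\eta$ over $k$ rounds in some game of $\mathcal C$, against some opponent.

(c) For all $k,L\ge1$, the expected average loss of `HarmonicReplay` over $k$ rounds in any game of $\mathcal C$ is at most
$$v_{\mathcal C}(L)+(2\ln L+5)\rho_k.$$

By (a) and (b), a size-independent number of queries does not improve the worst-case loss at all. By (c), one rule serves all closed families. Whatever such an algorithm guarantees in $L\ge2$ rounds, `HarmonicReplay` guarantees to within $\epsilon$ in $L^{O(1/\epsilon)}$ rounds.

**Corollary 14.** For the family of games of width at most one, $v_{\mathcal C}(k)=(\pi/2+o(1))/\ln k$.

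*Proof.* By Lemma 7, the family contains $U(t,s)=\operatorname{sgn}(t-s)/\Gamma_{k+1}$, which gives the lower bound. A minimum over $s<t$ is at most the harmonic average over $s<t$, so Theorem 5 gives the upper bound. ∎

## 7 Related Literature

The closest earlier work is that of Feldman, Kalai, and Tennenholtz (2010). Their copycat strategy comes within $O(n/\sqrt k)$ of the value of an $n$-action symmetric zero-sum game without observing payoffs. The idea that imitation can secure the value is theirs. Ablin and Cohen (2025) extend it to symmetric Markov games. These bounds depend on the size of the game, and they are better than ours when the game is small.

Randomizing over time scales is an established technique in adversarial prediction (Drucker 2013). Peng (2025) and Fishelson et al. (2025) use multiscale averages of past outcomes for high-dimensional calibration. Playing a calibrated forecast of the opponent's plan secures the value of a symmetric game. Combined with Lemma 3, the result of Fishelson et al. would thus give a size-independent guarantee after $\exp(\tilde O(\epsilon^{-2}))$ rounds for fixed $A$ and $d$. Theorem 5 needs $\exp(O(\epsilon^{-1}))$ rounds, and Theorem 11 matches this.

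Competing with the value is known to be easier than competing with the best response in other settings (Tian et al. 2021; see also Ito et al. 2026 for the pure maximin value). Müller et al. (2025) combine bounded loss with low regret when a fully mixed equilibrium is given. These algorithms use reward feedback, and their bounds depend on the size of the game.

Several of our tools come from elsewhere. Hilbert's inequality and the constant $\pi/2$ appear in the analysis of the greater-than function by Srinivasan and Yehudayoff (2023). Long chains of improving strategies underlie the lower bounds of Hazan and Koren (2016) and the double-oracle analysis of Assos et al. (2023). Gensbittel, Pęski, and Renault (2022) construct chains of signals in which each further signal remains valuable, which is related in spirit to Lemma 15 below. The proof of Theorem 10 combines the performance difference identity (Kakade and Langford 2002) with a boosting potential as in Trevisan, Tulsiani, and Vadhan (2009).

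## 8 Conclusion

With alternating seats and disclosed strategies, an algorithm can become sound without an equilibrium, low regret, or any knowledge of the game. For bounded depth and number of actions, harmonic replay loses $O(1/\ln k)$ regardless of the number of states. Under Assumption E, this order is optimal among efficient algorithms once observations can be private. Public games admit a polynomial rate. Match records alone still give soundness in the limit.

The lower bounds concern guarantees that hold uniformly over large games, and they do not limit the rate in any one small game. We have not determined the optimal dependence on $A$ and $d$, or the optimal exponent for public games.

## Appendix: Proofs of Theorems

### Proof of Theorem 6

**Accuracy of one copy.** Fix block $\tau$ and condition on the earlier blocks. Consider the $\tau$ matches in which the opponent has seat 1; the other seat is symmetric. In all of them, the algorithm uses the same mixture $y$.

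Let $x_1,\dots,x_\tau$ be the opponent's strategies in these matches and $\bar x$ their average. Write $x_i(s,a)$ for the product of the opponent's action probabilities up to and including action $a$ at decision state $s$. Let $w(s)$ be the reach probability contributed by chance and $y$, summed over the histories in $s$.

By perfect recall, the conditional probability that match $i$ contains $(s,a)$ is $w(s)x_i(s,a)$. Let $n(s,a)$ count these occurrences, and put $p(s,a)=w(s)\sum_i x_i(s,a)$. The difference $n(s,a)-p(s,a)$ is a sum of martingale differences, with second moment at most $\mathbb E\,p(s,a)$. Also $\sum_{s,a}p(s,a)\le\tau d$. By Cauchy–Schwarz,
$$\mathbb E\sum_{s,a}|n(s,a)-p(s,a)|\le\sqrt{Nd\tau}. \tag{3}$$

Put $p(s)=\sum_ap(s,a)$. The profile $(\bar x,y)$ visits $s$ with probability $p(s)/\tau$. Where $p(s)>0$, the behavioral form of $\bar x$ is $\bar\sigma(a\mid s)=p(s,a)/p(s)$. The empirical strategy $\hat\sigma$ satisfies
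$$p(s)\,\|\hat\sigma(s)-\bar\sigma(s)\|_1\le2\sum_a|n(s,a)-p(s,a)|.$$
This follows from the triangle inequality if $s$ was visited. Otherwise the right side is $2p(s)$.

Couple a match under $(\bar\sigma,y)$ with one under $(\hat\sigma,y)$ until their first different action. Since payoffs lie in $[-1,1]$,
$$|u(\hat\sigma,y)-u(\bar\sigma,y)|\le\sum_s\frac{p(s)}\tau\|\hat\sigma(s)-\bar\sigma(s)\|_1 .$$
By (3), the expectation is at most $2\sqrt{Nd/\tau}$. Let $\mu_\tau$ be the algorithm's mixture in the block. Averaging the two seats, the expected loss summed over the rounds of the block is at most
$$\tau\,\mathbb E\,g(\hat b_\tau,\mu_\tau)+2\sqrt{Nd\tau}.$$

**Summing over blocks.** Define $S_\tau$ as in Lemma 4 for the plans $\hat b_0,\hat b_1,\dots$. The weights $\tau/H_\tau$ increase, so summation by parts gives
$$\sum_{\tau\le n}\tau\, g(\hat b_\tau,\mu_\tau)=\sum_{\tau\le n}\frac{\tau}{H_\tau}(S_\tau-S_{\tau-1})\le\frac{2n}{H_n}\max_{\tau\le n}|S_\tau|\le\frac{\pi A^d\,n(n+1)}{H_n}.$$
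The copying errors sum to at most $2\sqrt{Nd}\,n^{3/2}$. An unfinished next block adds at most $n$. Dividing by the number of rounds, which is at least $n(n+1)/2$, gives the stated $\epsilon$. This bound decreases in $n$, so it also covers all later rounds. ∎

### Proof of Lemma 7

Let $\theta_j=(2j-1)\pi/n$ and $c_j=\frac1n\cot(\theta_j/2)$ for $j=1,\dots,n$. The functions $r\mapsto e^{i\theta_jr}$ form an orthogonal basis on $\{0,\dots,n-1\}$, and
$$\sum_{r=1}^{n-1}e^{-i\theta_jr}=-i\cot(\theta_j/2).$$
Fourier inversion gives $\operatorname{sgn}(r)=\sum_jc_j\sin(\theta_jr)$ for $0\le r<n$. Both sides are odd, so the identity holds for $|r|<n$.

Let the $j$-th pair of coordinates of $p_s$ be $\sqrt{|c_j|}\,(\cos\theta_js,\ \sin\theta_js)$. Let that of $q_t$ be $\operatorname{sgn}(c_j)\sqrt{|c_j|}\,(\sin\theta_jt,\ -\cos\theta_jt)$. Then $\langle p_s,q_t\rangle=\operatorname{sgn}(t-s)$. Since $\cot\theta\le1/\theta$ on $(0,\pi/2]$, all squared norms equal
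$$\sum_j|c_j|\le\frac4\pi\sum_{j\le n/2}\frac1{2j-1}\le\Gamma_n .$$
Add one extra coordinate for the $p_s$ and another for the $q_t$ to obtain equality. ∎

### Proof of Theorem 10

At most $D=2d$ steps of a match involve a choice. By adding dummy steps and duplicate actions, assume that there are exactly $D$ such steps, each with joint actions $a\in[A]^2$.

Let $\nu_\ell$ be the law of the public history $h$ before step $\ell$ under uniform play. For functions of $(h,a)$ at step $\ell$, define
$$\langle f,f'\rangle=\mathbb E_{h\sim\nu_\ell}\sum_af(h,a)f'(h,a).$$
Put $\kappa=\epsilon/(6D)$ and $C=2A^{4D}$.

**The strategy.** The algorithm maintains functions $f_1,\dots,f_D$, initially zero. At history $h$ of step $\ell$, it computes an approximate equilibrium $\sigma(h)$ of the matrix game $f_\ell(h,\cdot)$, in which neither seat can gain more than $\kappa/2$. It uses a fixed deterministic procedure and plays its seat's part of the result. We regard $\sigma(h)$ as a product distribution on joint actions.

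Let $Q_\ell(h,a)$ be the expected payoff to seat 1 after $(h,a)$ when both seats follow $\sigma$ afterwards. Actions depend only on the public history, so the law of any hidden state given $h$ does not depend on the strategies. Thus $Q_\ell$ is well defined and depends only on $f_{\ell+1},\dots,f_D$. Also $\|Q_\ell\|^2\le A^2$.

**Decomposing the loss.** After round $t$, let $\sigma^i$ be the profile in which seat $i$ follows $b_t$ and the other seat follows $\sigma$. Put
$$r^i(h)=\prod_{j<\ell}A^2\sigma^i(a_j\mid h_j),$$
where $(h_j,a_j)$ are the earlier steps of $h$. This is the density of the law of $h$ under $\sigma^i$ with respect to $\nu_\ell$. Define
$$\phi_\ell(h,a)=\tfrac12\Big[r^1(h)\big(\sigma^1-\sigma\big)(a\mid h)-r^2(h)\big(\sigma^2-\sigma\big)(a\mid h)\Big].$$

Switching from $\sigma$ to $\sigma^i$ one step at a time shows that $u(\sigma^i)-u(\sigma)=\sum_\ell\langle r^i(\sigma^i-\sigma),Q_\ell\rangle$. Therefore
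$$g(b_t,\sigma)=\tfrac12\big(u(\sigma^1)-u(\sigma^2)\big)=\sum_\ell\langle\phi_\ell,Q_\ell\rangle. \tag{4}$$
The approximate equilibrium property and $\mathbb E_{\nu_\ell}r^i=1$ give $\langle\phi_\ell,f_\ell\rangle\le\kappa/2$. Since $r^i\le A^{2D}$, we also have $\|\phi_\ell\|^2\le C$.

**The update.** Simulate uniform play through step $\ell$ and $\sigma$ afterwards. The quantity $A^2\phi_\ell(h,a)u(z)$ is an unbiased estimate of $\langle\phi_\ell,Q_\ell\rangle$, bounded in terms of $A$ and $d$. Average $O(\kappa^{-2}\log(2t/\epsilon))$ samples for each $\ell$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/4$ all estimates in all rounds are accurate to within $\kappa$.

If some estimate is at least $2\kappa$, choose one such $\ell$, add $\frac\kappa{2C}\phi_\ell$ to $f_\ell$, and reset $f_1,\dots,f_{\ell-1}$ to zero. Otherwise change nothing.

**Counting updates.** Suppose all estimates are accurate. By (4), a round without an update has loss at most $3\kappa D=\epsilon/2$. At an update, $\langle\phi_\ell,Q_\ell-f_\ell\rangle\ge\kappa/2$, so $\|Q_\ell-f_\ell\|^2$ decreases by at least $\kappa^2/(4C)$.

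The function $Q_\ell$ changes only when $f_\ell$ is reset. Hence step $\ell$ receives at most $M=4A^2C/\kappa^2$ updates between resets. List the numbers of updates since the last reset, deepest step first. Every update increases this list lexicographically, so there are at most $(M+1)^D$ updates in total.

Each round loses at most one. Including the event that an estimate fails, the expected average loss over $k'$ rounds is at most
$$\frac\epsilon2+\frac{(M+1)^D}{k'}+\frac\epsilon4 .$$
This is at most $\epsilon$ once $k'\ge4(M+1)^D/\epsilon=O(\epsilon^{-4d-1})$.

**Running time.** Store only the list of updates. To evaluate $\sigma$ at $h$, compute its earlier versions at all prefixes of $h$, in chronological order. This takes $O(tD)$ solutions of $A\times A$ games and $O(tD)$ queries to disclosed plans. The matrix entries have magnitude $O(t)$, so each approximate equilibrium can be represented with $O(\log(2t/\epsilon))$ bits per probability. The algorithm is therefore efficient. ∎

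### Proof of Theorem 11

We first construct the features that the opponent will use.

**Lemma 15.** For every $k$, there are random signs $\alpha_1,\dots,\alpha_k,\alpha_*$ and $\beta_1,\dots,\beta_k,\beta_*$ such that, for all $t\le k$,
$$\mathbb E[\beta_t+\alpha_*\mid\alpha_1,\dots,\alpha_{t-1}]=0,\qquad \mathbb E[\alpha_t-\beta_*\mid\beta_1,\dots,\beta_{t-1}]=0,$$
and
$$\mathbb E[\alpha_t\alpha_*]=\mathbb E[\beta_t\beta_*]\ge\frac1{2(\ln k+2)}.$$

*Proof.* Take the vectors of Lemma 7 and write $\Gamma=\Gamma_k$. Let $G$ be a standard Gaussian vector and $X_0,Y_0,W,W'$ standard Gaussian scalars, all independent. With $\eta=1/(\sqrt2\,\Gamma)<1$, define
$$X_t=\frac{X_0+\langle p_t,G\rangle/\sqrt\Gamma}{\sqrt2},\qquad X_*=\eta X_0+\sqrt{1-\eta^2}\,W,$$
$$Y_t=\frac{Y_0-\langle q_t,G\rangle/\sqrt\Gamma}{\sqrt2},\qquad Y_*=\eta Y_0+\sqrt{1-\eta^2}\,W'.$$
These variables are jointly Gaussian with mean zero and variance one. For $1\le s,t\le k$,
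$$\operatorname{Cov}(X_s,Y_t)=-\frac{\operatorname{sgn}(t-s)}{2\Gamma},\qquad \operatorname{Cov}(X_s,X_*)=\operatorname{Cov}(Y_s,Y_*)=\frac1{2\Gamma}.$$
Comparing covariance matrices gives two equalities in distribution:
$$(X_1,\dots,X_{t-1},Y_t)\overset{d}{=}(X_1,\dots,X_{t-1},-X_*),$$
$$(Y_1,\dots,Y_{t-1},X_t)\overset{d}{=}(Y_1,\dots,Y_{t-1},Y_*).$$

Let the $\alpha$'s be the signs of the corresponding $X$'s, and the $\beta$'s those of the $Y$'s. The two conditional identities follow. The signs of two standard Gaussians with correlation $r$ have correlation $\frac2\pi\arcsin r$. The remaining expectations therefore equal
$$\frac2\pi\arcsin\frac1{2\Gamma}\ge\frac1{\pi\Gamma}=\frac1{2(\ln k+2)}. \qquad ∎$$

**The game.** Using finite precision, these signs can be sampled in time polynomial in $k$ and $\lambda$ with negligible statistical error. For a seed $r\in\{0,1\}^\lambda$, let $\alpha_t(r),\beta_t(r),\alpha_*(r),\beta_*(r)$ be the sampler's output when its coins come from a pseudorandom function with key $r$.

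Generate a key pair and include the public key in the rules. In each match, chance draws a fresh seed $r$. Seat $i$ privately observes an encryption of $(i,r)$. The seats simultaneously choose $a_1,a_2\in\{-1,1\}$, and seat 1 receives
$$u=\tfrac13\big(a_1a_2+a_1\alpha_*(r)-a_2\beta_*(r)\big).$$
The simulator computes only $\alpha_*$ and $\beta_*$, which depend on four Gaussian scalars and on $\Gamma_k$. For large $\lambda$, its size is thus at most $\lambda^c$, with $c$ independent of the polynomial $k$.

In round $t$, the opponent decrypts its observation. It plays $\alpha_t(r)$ on plaintext $(1,r)$, plays $\beta_t(r)$ on plaintext $(2,r)$, and plays $1$ on anything else.

**Removing the ciphertext.** Choose a uniformly random round $t\le k$. Consider the match of that round in which the algorithm has seat 1, with seed $r$ and observation $e$. We modify the experiment twice.

First, replace $e$ by an encryption of $(1,0^\lambda)$. Continue to answer a query to $b_s$ at $e$, for $s<t$, with $\alpha_s(r)$, and continue to compute the reward from $r$. The expected reward changes negligibly, by Assumption E. Indeed, an attacker can choose $r$, submit $(1,r)$ and $(1,0^\lambda)$ as its two messages, and use the challenge as $e$. It simulates earlier matches and their complete histories with the public key. It answers queries at other ciphertexts with its decryption oracle. Finally, it computes the reward $u$ and outputs 1 with probability $(1+u)/2$.

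Second, the seed $r$ now enters only through the coins of the sampler. Replace these coins by truly random ones. The expected reward again changes negligibly, by the security of the pseudorandom function. Up to a further negligible error, the signs now have the law of Lemma 15.

**The loss.** In the final experiment, the algorithm's action $a_1$ depends on these signs only through $\alpha_1,\dots,\alpha_{t-1}$. Its expected reward is
$$\tfrac13\,\mathbb E\big[a_1(\beta_t+\alpha_*)\big]-\tfrac13\,\mathbb E[\beta_t\beta_*]\le-\frac1{6(\ln k+2)}.$$

The same two modifications apply when the algorithm has seat 2, because $b_t$ is disclosed only after the round. Its action $a_2$ then depends on the signs only through $\beta_1,\dots,\beta_{t-1}$. Its expected reward is
$$-\tfrac13\,\mathbb E\big[a_2(\alpha_t-\beta_*)\big]-\tfrac13\,\mathbb E[\alpha_t\alpha_*]\le-\frac1{6(\ln k+2)}.$$
Averaging the two seats proves the theorem. ∎

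### Proof of Theorem 13

**(a)** A replay rule $K$ assigns to each round $t$ a distribution $K(t,\cdot)$ on $\{0,\dots,t-1\}$. These rules form a compact convex set, and so does the closure of $\mathcal C_k$. The minimax theorem gives
$$\min_K\sup_{U\in\mathcal C_k}\frac1k\sum_{s<t}K(t,s)U(t,s)=\sup_{U\in\mathcal C_k}\frac1k\sum_t\min_{s<t}U(t,s)=v_{\mathcal C}(k).$$
For every realized sequence $b_0,\dots,b_k$, the matrix $U(t,s)=g(b_t,b_s)$ belongs to $\mathcal C_k$ by relabeling. A minimizing rule therefore has the stated guarantee.

**(b)** Choose $U\in\mathcal C_k$ within $\eta/2$ of the supremum. Draw independent uniform secrets $w_1,\dots,w_k\in[R]$. Form a game with actions $(t,w)\in[k]\times[R]$, where $(t,w)$ acts as strategy $t$ of $U$ if $w=w_t$, and as strategy $0$ otherwise. This game is in $\mathcal C$. The opponent plays $(t,w_t)$ in round $t$.

In its queries and moves, the algorithm names at most $2Q+k$ actions. Consider a modified run in which every guess at an undisclosed secret is treated as wrong. Each such guess is independent of that secret, so some guess is correct with probability at most $(2Q+k)/R$. Outside this event, the modified and real runs agree.

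In the modified run, the algorithm's move in round $t$ acts as some $s<t$. Its expected average loss in the real run is therefore at least
$$v_{\mathcal C}(k)-\frac\eta2-\frac{2(2Q+k)}R.$$
Take $R$ large, and fix secrets for which the loss is at least its mean.

**(c)** Fix strategies $b_0,\dots,b_n$ with $n\ge1$. Put $U(t,s)=g(b_t,b_s)$ and $T=n+1$. We show that
$$S_n\le(n+1)\big(v_{\mathcal C}(L)H_n+2\ln L+4\big). \tag{5}$$

Draw $\tau$ uniformly from $[0,T)$. Independently draw $\Delta\in[1,T]$ with density $1/(\Delta\ln T)$. For $i=0,\dots,L$, let $t_i=\lfloor\tau+i\Delta\rfloor\bmod T$. By relabeling and mixing, the matrix $\tilde U(j,i)=\mathbb E\,U(t_j,t_i)$ belongs to $\mathcal C_L$.

Define
$$F(r)=\mathbb E\,U\big(\lfloor\tau+r\rfloor\bmod T,\ \lfloor\tau\rfloor\big).$$
Then $|F|\le1$, and $F$ is linear between consecutive integers. The point $\tau+i\Delta$ modulo $T$ is uniform and independent of $\Delta$. So, for $q=j-i\ge1$,
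$$\tilde U(j,i)\ln T=\int_q^{qT}\frac{F(r)}r\,dr\ \ge\ \int_1^T\frac{F(r)}r\,dr-2\ln L .$$

By linear interpolation, the last integral equals $\sum_{r=1}^T\omega_rF(r)$ for certain weights $\omega_r$. They satisfy $|\omega_1-1|\le1$, $0\le\omega_T\le1$, and $|\omega_r-\frac1r|\le\frac1{r-1}-\frac1r$ for $1<r<T$. The integral is thus within $3$ of $\sum_{r=1}^{T-1}F(r)/r$.

For an integer $r<T$, exactly $r$ of the $T$ terms averaged in $F(r)$ wrap around. Hence $\sum_{r=1}^{T-1}F(r)/r$ is within $1$ of $S_n/T$. It follows that
$$v_{\mathcal C}(L)\ge\min_{i<j}\tilde U(j,i)\ge\frac{S_n/T-2\ln L-4}{\ln T}.$$
Since $\ln T\le H_n$, this proves (5).

Insert (5) into (2). Replacing $S_t$ there by $t+1$ gives $k\rho_k$. Replacing it by $(t+1)H_t$ gives $k+\sum_{t\le k}1/H_t\le k(1+\rho_k)$, because $(t+1)H_t-tH_{t-1}=H_t+1$. The expected average loss is therefore at most
$$v_{\mathcal C}(L)(1+\rho_k)+(2\ln L+4)\rho_k\le v_{\mathcal C}(L)+(2\ln L+5)\rho_k. \qquad ∎$$
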